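\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}
\def\I{\mathbf{I}}
\def\T{\top}
\def\bm{\boldsymbol{\mu}}
\def\df{\mathrm{def}}
\def\eps{\varepsilon}

\title{Fisher-efficient conversion between high-dimensional location data and the normal means model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric empirical Bayes methods usually treat a long list of feature averages as exactly normal. We study the information in the underlying data, for $N$ independent features that are each measured $n$ times with additive symmetric noise. If $\log N=o(n)$, then a randomized statistic, constructed without knowledge of the noise, follows a normal means model up to vanishing total variation error. No moments or smoothness are required. Over any weakly compact class of noise distributions with Fisher information at least $I$, the variances are at most $\{1+o(1)\}/(nI)$ with probability tending to one. Conversely, suppose that the noise has a known analytic log-density satisfying an exponential moment condition, as the $t$ and logistic distributions do. Then a normal means model with variance $\{1-o(1)\}/(nI)$ can regenerate the entire dataset. For non-normal noise of this kind, the two-sided comparison holds if and only if $\log N=o(n)$. More generally, we show that for identifiable analytic models on a compact parameter set, a strict inequality between Fisher information matrices implies an exponentially small Le Cam deficiency. We give consequences for the nonparametric maximum likelihood estimator and for binary classification. The constants in our bounds are not explicit.
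\end{abstract}

\section{Introduction}

Much of nonparametric empirical Bayes theory concerns the normal means model, in which $X_j=\theta_j+Z_j$ ($1\le j\le N$) and the errors are independent and standard normal. When the $\theta_j$ are drawn from an unknown distribution $F_0$, one can estimate $F_0$ by the nonparametric maximum likelihood estimator (NPMLE) of \cite{KW}, or by its restriction to a grid \cite{KM}. Dicker and Zhao \cite{DZ} showed that a grid of about $N^{1/2}$ points gives Hellinger error $O_P\{\log(N)/N^{1/2}\}$, and they built a classifier from this estimator. In their application, as in many others, $X_j$ is a standardized average of $n$ measurements of the $j$-th feature, and $N$ is far larger than $n$. Normality is then an approximation. Its error for one feature is typically a power of $1/n$, while the method pools all $N$ features.

The supplement of \cite{DZ} shows what can go wrong. With $n=25$ observations per group and $N=10000$, replacing normal errors by $t_3$ errors of the same variance raised the misclassification rate of the NPMLE rule from 0.001 to 0.112 in one setting, and from 0.113 to 0.405 in another. Yet this $t_3$ distribution has twice the Fisher information of the normal. For a fixed number of features it is the easier noise. One would like to know whether this remains true when $N$ is very large, and whether the normal means model still describes the problem.

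We answer both questions for independent features with symmetric noise. First, if $\log N=o(n)$, then the data can be converted into an observation from the normal means model, with vanishing total variation error and asymptotically efficient variance. The noise distributions may be unknown, heavy-tailed, and different for each feature. Second, for known noise that is analytic in the sense of Section 2, the conversion can be reversed. The normal means model therefore retains all of the information in the data, up to a factor $1+o(1)$ in sample size. In this sense, a training set with standardized $t_3$ errors is worth a Gaussian training set of twice its size. Third, for non-normal analytic noise the condition $\log N=o(n)$ is necessary for the two-sided comparison, and some form of analyticity is necessary for the reverse direction.

These results come from an exponentially accurate version of a basic principle of Le Cam's theory \cite{LC86}, according to which large samples from regular models are compared through their Fisher information. The classical error is $o(1)$, which does not survive summation over many features. We show that for analytic models, giving up an arbitrarily small fixed fraction of the sample reduces the error to $O(e^{-cn})$.

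Section 2 sets up the comparison. The main theorems are stated in Section 3, together with their relation to earlier work. Section 4 treats the NPMLE and classification, and Section 5 discusses limitations. The theorems are proved in the Supplementary Material.

\section{Comparing the data with the normal means model}

The data are
\begin{equation}\label{model}
X_{ij}=\mu_j+Z_{ij}\qquad(1\le i\le n,\ 1\le j\le N),
\end{equation}
where the $Z_{ij}\sim G_j$ are independent and $\bm=(\mu_1,\dots,\mu_N)^\T\in\R^N$ is arbitrary. A noise distribution is called symmetric if it is symmetric about zero. Limits are taken as $n\to\infty$, with $N=N_n$.

Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The deficiency of an experiment $\E=\{P_\theta\}$ relative to $\E'=\{Q_\theta\}$ is
\[
\df(\E,\E')=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|,
\]
where the infimum is over Markov kernels, i.e. randomized statistics. Any procedure for $\E'$ can be applied to the output of $K$. Its risk under a loss with values in $[0,1]$ then changes by at most $\|KP_\theta-Q_\theta\|$. We write $\E_{n,N}(G)$ for the experiment \eqref{model} with all $G_j=G$, and $\N_N(\sigma^2)$ for the experiment $\{N(\bm,\sigma^2\I_N):\bm\in\R^N\}$.

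The Fisher information of a distribution $G$ on $\R$ is
\begin{equation}\label{fisher}
I(G)=\sup_\psi\frac{(\int\psi'\,dG)^2}{\int\psi^2\,dG}\in(0,\infty],
\end{equation}
where $\psi$ ranges over compactly supported $C^1$ functions with $\int\psi^2\,dG>0$. It equals $\int (g')^2/g$ if $G$ has an absolutely continuous density $g$, and is infinite otherwise \cite[Chapter 4]{Huber}.

We call a family $\{Q_\theta\}$ \emph{analytic at} $\theta_0\in\R^d$ if $dQ_\theta=e^{\lambda(\theta,\cdot)}dQ_{\theta_0}$ for real $\theta$ near $\theta_0$, where $\lambda(\theta_0,\cdot)=0$ and the following two conditions hold. The functions $\lambda(\cdot,y)$ extend holomorphically to a complex neighborhood $D$ of $\theta_0$ that does not depend on $y$. In addition, for some $a>0$,
\begin{equation}\label{analytic}
\int e^{aM(y)}\,dQ_{\theta_0}(y)<\infty,\qquad M(y)=\sup_{\theta\in D}|\lambda(\theta,y)|.
\end{equation}
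We call a noise distribution $G$ \emph{analytic} if it has a positive density $g$ and these conditions hold at zero for $\lambda(\mu,y)=\log\{g(y-\mu)/g(y)\}$. The normal distribution is analytic. So are the logistic distribution and every $t$ distribution, including the Cauchy, because for them $(\log g)'$ is bounded and holomorphic in a strip around $\R$.

\section{Theory for the conversions}

\subsection{From the data to the normal means model}

\begin{thm}\label{t:forward}
Let $\G$ be a weakly compact class of symmetric distributions, and let $v>0$ satisfy $vI(G)>1$ for all $G\in\G$. There are constants $c,C>0$ and randomized statistics $T_j=T(X_{1j},\dots,X_{nj})$, depending only on $\G$ and $v$, such that
\[
\|\mathrm{Law}(T_1,\dots,T_N)-N(\bm,vn^{-1}\I_N)\|\le CNe^{-cn}
\]
for all $n$, $N$, $\bm\in\R^N$ and $G_1,\dots,G_N\in\G$.
\end{thm}

For example, the symmetric distributions with variance at most 1 form a weakly compact class on which $I(G)\ge1$, so any $v>1$ is allowed. The standardized $t_3$ distribution has $I(G)=2$, so for it any $v>1/2$ is allowed. Averages of $t_3$ errors behave quite differently. They exceed 1 with probability of order $n^{-2}$, so they are far from any such normal model once $N/n^2\to\infty$.

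The class $\G$ need not be specified if the procedure reports its own standard errors.

\begin{thm}\label{t:adapt}
Suppose that $\log N=o(n)$. There are randomized statistics $(T_j,S_j)\in\R\times(0,\infty]$, computed from the $j$-th feature by a rule that depends only on the sequence $N_n$, with the following properties. Both hold uniformly over $\bm\in\R^N$ and all symmetric $G_1,\dots,G_N$.
\begin{enumerate}
\item[(a)] The law of $(S_j)_{j\le N}$ does not depend on $\bm$. The law of $(T_j,S_j)_{j\le N}$ is within $o(1)$ in total variation of that of $(T_j^\circ,S_j)_{j\le N}$, where, given $(S_j)_{j\le N}$, the $T_j^\circ\sim N(\mu_j,S_j^2)$ are independent. Here $T_j^\circ=0$ if $S_j=\infty$.
\item[(b)] For every $\G$ and $v$ as in Theorem \ref{t:forward}, with probability tending to one, $S_j^2\le v/n$ for all $j$ such that $G_j\in\G$.
\end{enumerate}
\end{thm}

Beran \cite{Beran} and Stone \cite{Stone} showed that a center of symmetry can be estimated efficiently without knowing the noise. Their conclusion is convergence in distribution for a single parameter. Theorems \ref{t:forward} and \ref{t:adapt} give the same efficiency in total variation, jointly over a nearly exponential number of parameters.

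Other results for many parameters are of a different strength. Fan, Hall and Yao \cite{FHY} calibrate simultaneous $t$-tests when $\log N$ is $o(n^{1/3})$ or $o(n^{1/2})$, but they control tail probabilities rather than the joint distribution. Gaussian approximations of non-Gaussian regression experiments are obtained in \cite{GN} for known noise, and in \cite{CZ} through medians of bins. In our notation, these correspond to $N$ bounded by a power of $n$.

\subsection{From the normal means model back to the data}

Theorem \ref{t:forward} transfers upper bounds from the normal means model to the data. To transfer lower bounds, and hence optimality, we need a converse.

\begin{thm}\label{t:reverse}
Suppose that $G$ is analytic and $0<v<1/I(G)$. There are constants $c,C>0$, depending only on $G$ and $v$, such that for all $n$ and $N$,
\[
\df\{\N_N(v/n),\E_{n,N}(G)\}\le CNe^{-cn}.
\]
\end{thm}

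The next theorem identifies the range of dimensions in which the two conversions meet.

\begin{thm}\label{t:sharp}
(a) Suppose that $G$ is symmetric, analytic and not normal, and let $I=I(G)$. There is a positive sequence $\eps_n\to0$ such that
\begin{equation}\label{sandwich}
\df\left\{\E_{n,N}(G),\N_N\left(\frac{1+\eps_n}{nI}\right)\right\}\to0,\qquad
\df\left\{\N_N\left(\frac{1-\eps_n}{nI}\right),\E_{n,N}(G)\right\}\to0
\end{equation}
if and only if $\log N=o(n)$.

(b) Let $G$ have a density and let $v>0$. If $\df\{\N_N(v/n),\E_{n,N}(G)\}\to0$ for every sequence with $\log N=o(n)$, then a version of the density extends holomorphically to a strip around $\R$. If $G$ is a Laplace distribution, then this deficiency tends to 1 whenever $N/(n\log n)^2\to\infty$.
\end{thm}

Thus the two directions differ. Every symmetric noise distribution is at least as informative as its Fisher information suggests. Laplace noise, when there are enough features, carries information that no normal model with variance of order $1/n$ can reproduce.

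\subsection{General parametric models}

The method is not restricted to location parameters.

\begin{thm}\label{t:general}
Let $\Theta\subset\R^d$ be compact. Let $\{P_\theta\}$ and $\{Q_\theta\}$ be defined on a neighborhood of $\Theta$ and analytic at every point of $\Theta$, with Fisher information matrices $I_P$ and $I_Q$. Suppose that $\theta\mapsto P_\theta$ is injective on $\Theta$. For $\alpha>0$, let
\[
D_n=\df\left(\{P_\theta^{\,n}\}_{\theta\in\Theta},\{Q_\theta^{\lfloor\alpha n\rfloor}\}_{\theta\in\Theta}\right),
\]
where powers denote product measures.
\begin{enumerate}
\item[(a)] If $I_P(\theta)-\alpha I_Q(\theta)$ is positive definite on $\Theta$, then $D_n\le Ce^{-cn}$ for some $c,C>0$.
\item[(b)] If $D_n\to0$, then $I_P(\theta)-\alpha I_Q(\theta)$ is positive semidefinite on the interior of $\Theta$.
\end{enumerate}
\end{thm}

Part (b) is classical, and shows that the condition in (a) is essentially necessary. Part (a) gives deficiency at most $CNe^{-cn}$ for $N$ independent units with separate parameters in $\Theta$. The units could be location-scale features, counts, or correlated blocks of a fixed size.

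The closest constructions that we know are those of Lou, Bresler and Pananjady. In \cite{LBP24} they convert one Laplace, Erlang or uniform observation to other families. In \cite{LBP25} they convert one normal observation to non-normal targets, and to normal targets with a transformed mean. We borrow their strategy of solving for a signed kernel and then discarding its negative part. In their conversions to normal targets, the variance is inflated by a factor that grows with the required accuracy. The point here is that, for samples, the signed kernel is positive outside an exponentially small set all the way up to the Fisher information bound.

We also use the Poisson product identity, a standard Monte Carlo device. It has recently been applied to high-accuracy sampling from noisy queries \cite{CCDR}, and to generating a normal vector around a hidden mean \cite{CCLZ}. It is shown in \cite{CCDR} that light tails are necessary for high accuracy when the noise is only known to have mean zero. Symmetry, or a second group with the same noise, removes that obstruction.

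\section{Empirical Bayes estimation and classification}

\subsection{The approximate NPMLE}

Let $\G$, $v$, $c$ and $T_j$ be as in Theorem \ref{t:forward}, and let $\tau^2=v/n$. Suppose that $\mu_j=\tau\theta_j$, where the $\theta_j\sim F_0$ are independent of each other and of the noise. Fit the NPMLE to $T_1/\tau,\dots,T_N/\tau$ on $\lfloor N^{1/2}\rfloor+1$ equally spaced points spanning these values. Let $\hat p$ and $p_0$ be the convolutions of the standard normal density $\phi$ with this estimate and with $F_0$.

\begin{cor}
If $F_0$ has compact support, $G_1,\dots,G_N\in\G$, $N\to\infty$ and $\log N\le cn/2$, then
\[
\|\hat p^{1/2}-p_0^{1/2}\|_2=O_P\{\log(N)/N^{1/2}\}.
\]
\end{cor}

For exactly normal observations this bound is Theorem 1 of \cite{DZ}. The corollary follows because the conversion changes the probability of any event by at most $CNe^{-cn}\to0$.

Chen, Deb and Ignatiadis \cite{CDI} analyze the NPMLE applied to the averages themselves. For sub-Gaussian noise, their Theorem 2.1 bounds the expected squared Hellinger error by a multiple of $(\log N)^4(N^{-1}+n^{-1})$. They do not need symmetry, and they study the estimator that is used in practice. Under symmetry, conversion removes the tail condition and the term $n^{-1}$, which dominates when $N\gg n$.

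\subsection{Binary classification}

Suppose that groups $k=0,1$ supply independent training samples from \eqref{model}, with means $\bm^k$ and the same noise distributions. A new observation comes from group 1 with probability $\pi$. Converting each group gives vectors $\mathbf T^0,\mathbf T^1$. The new observation is not converted.

Misclassification is a bounded loss. Hence, under the conditions of Theorem \ref{t:forward}, any classifier trained on $\mathbf T^0,\mathbf T^1$ has an error rate within $2CNe^{-cn}$ of the rate it would have with exactly normal training vectors. This includes the NPMLE rule of \cite{DZ}. Theorem \ref{t:reverse} shows that little is lost by considering only such classifiers.

\begin{cor}\label{c:class}
Suppose that all $G_j$ equal a symmetric analytic $G$, and let $1<vI(G)<1+\eps$. Compute $\mathbf T^0,\mathbf T^1$ from $n'=\lceil(1+\eps)n\rceil$ observations per group, using $\G=\{G\}$. For every classifier trained on $n$ raw observations per group, there is a randomized classifier trained only on $\mathbf T^0,\mathbf T^1$ whose misclassification rate differs by at most $CNe^{-cn}$, for all $\bm^0,\bm^1$ and $\pi$. The constants depend only on $G$, $v$ and $\eps$.
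\end{cor}

Indeed, $v/n'\le v'/n$ with $v'=v/(1+\eps)<1/I(G)$. We may therefore add noise to reach variance $v'/n$, regenerate both samples by Theorem \ref{t:reverse}, and apply the given classifier.

In particular, suppose as in \cite{DZ} that the $\mu_j^k\sim F^k$ are independent. Let $\tau^2=v/n'$ and $dF_j^k(\mu)\propto\phi\{(T_j^k-\mu)/\tau\}\,dF^k(\mu)$. With exactly normal training vectors, the Bayes rule assigns $x\in\R^N$ to group 1 when
\[
\pi\prod_{j=1}^N\int g(x_j-\mu)\,dF_j^1(\mu)>(1-\pi)\prod_{j=1}^N\int g(x_j-\mu)\,dF_j^0(\mu).
\]
This is the oracle rule of \cite{DZ}, with the true density $g$ used for the new observation. By Corollary \ref{c:class} and Theorem \ref{t:forward}, its error exceeds that of the exact Bayes rule based on $n$ raw observations per group by at most $CNe^{-cn}$, uniformly in $F^0,F^1$.

Some rules, such as that of Greenshtein and Park \cite{GP}, apply empirical Bayes shrinkage only to $\boldsymbol\Delta=\bm^1-\bm^0$. For this contrast, symmetry is unnecessary.

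\begin{prop}\label{p:two}
Let $\G$ be any weakly compact class with $vI(G)>1$ for all $G\in\G$, and suppose that $G_1,\dots,G_N\in\G$. There is a randomized statistic of the two training samples, each of size $n$, whose law is within $CNe^{-cn}$ of $N(\boldsymbol\Delta,2vn^{-1}\I_N)$ in total variation. The statistic and the constants depend only on $\G$ and $v$.
\end{prop}

\section{Discussion}

For independent features with symmetric analytic noise, the normal means model remains an accurate description of the data throughout the range $\log N=o(n)$. Its variance is set by the Fisher information, and its observations are in general not the sample averages.

Three limitations should be noted. First, our constants come from compactness arguments, and we have not studied the cost of computing the kernels. The theorems do not predict performance at $n=25$. Second, Theorem \ref{t:general} permits dependence within blocks of a fixed size, but it does not cover the autoregressive or exchangeable errors simulated in \cite{DZ}. Third, the sufficient condition \eqref{analytic} for the reverse conversion is stronger than the necessary condition in Theorem \ref{t:sharp}(b). We have not characterized the noise distributions that lie between them.

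\section*{\Large Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Below, $|z|$ is the largest modulus of an entry of a vector or matrix, $\|u\|_2$ is the Euclidean norm, and $z^\T z$ involves no conjugation. We write $A\succ B$ if $A-B$ is positive definite. A quantity is \emph{exponentially small} if it is at most $Ce^{-cn}$, uniformly in the parameters under consideration. Since $C$ may be enlarged, only large $n$ need be considered.

\section{Two local conversions}

Let $k$ be a real integrable function with $\int k=\kappa\in(0,1]$. Then $\tilde k=k^+/\int k^+$ is a probability density. Since $\int k^+=\kappa+\int k^-$,
\begin{equation}\label{clip}
\int|\tilde k-k|\le1-\kappa+2\int k^-.
\end{equation}
It therefore suffices to find signed kernels with small negative parts. Both of our kernels are oscillatory integrals, and the first lemma determines their sign.

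\begin{lemma}\label{l:pos}
For every real symmetric $d\times d$ matrix $A\succ0$ there are $\eta,n_0>0$ with the following property. Let $r>0$. Suppose that $\Psi$ is holomorphic on $\{|z|<4r\}\subset\mathbb C^d$, is real at real points, and satisfies
\begin{equation}\label{near}
\sup_{|z|<4r}|\Psi(z)-z^\T Az/2|\le\eta r^2.
\end{equation}
Then $\int_{[-r,r]^d}e^{n\Psi(iu)}\,du>0$ for every real $n\ge n_0/r^2$.
\end{lemma}

\begin{proof}
By rescaling, take $r=1$. The substitution $u\mapsto-u$ shows that the integral is real. Let $a$ be the smallest eigenvalue of $A$. All constants in this proof depend only on $A$.

By Cauchy's estimates, the first three derivatives of $\Psi(z)-z^\T Az/2$ are $O(\eta)$ on $|z|\le3$. For small $\eta$, the restriction of $\Psi$ to $B=[-1,1]^d$ is therefore strongly convex. It has an interior minimizer $x=O(\eta)$, and the real matrix $H=\nabla^2\Psi(x)$ lies between $A/2$ and $2A$.

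We move the contour to $x+iB$. For $0\le s\le1$,
\[
\partial_se^{n\Psi(sx+iu)}=-ix^\T\nabla_ue^{n\Psi(sx+iu)}.
\]
For $u$ on the boundary of $B$ and small $\eta$,
\[
\mathrm{Re}\,\Psi(sx+iu)\le-a/2+O(\eta)\le\Psi(x)-a/4.
\]
The divergence theorem thus gives
\begin{equation}\label{shift}
e^{-n\Psi(x)}\int_Be^{n\Psi(iu)}\,du=\int_Be^{n\{\Psi(x+iu)-\Psi(x)\}}\,du+O(e^{-na/4}).
\end{equation}
Because $\nabla\Psi(x)=0$, Taylor's formula shows that for $u\in B$,
\[
\Psi(x+iu)-\Psi(x)=-u^\T Hu/2+O(\|u\|_2^3),\qquad
\mathrm{Re}\{\Psi(x+iu)-\Psi(x)\}\le-a\|u\|_2^2/4.
\]
The integrand on the right of \eqref{shift} consequently differs from $e^{-nu^\T Hu/2}$ by at most $Cn\|u\|_2^3e^{-na\|u\|_2^2/4}$. Hence \eqref{shift} equals $(2\pi/n)^{d/2}\{(\det H)^{-1/2}+O(n^{-1/2})\}$, which is positive for $n\ge n_0$.
\end{proof}

\begin{lemma}\label{l:in}
Let $h$ be a bounded measurable function with values in $\R^d$. Let $m_0$ and $\Sigma_0$ be its mean and covariance under some distribution, and let $V\succ\Sigma_0$. There are a neighborhood $U$ of $(m_0,\Sigma_0)$ and kernels $K_n$ such that $\|K_nP^n-N(m,V/n)\|$ is exponentially small, uniformly over all $P$ under which the mean and covariance $(m,\Sigma)$ of $h$ belong to $U$.
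\end{lemma}

\begin{proof}
Choose $\kappa<1$ with $\kappa V\succ\Sigma_0$ and put $\nu=\kappa n$. After an affine transformation, $m_0=0$, $A=\I_d-\Sigma_0\succ0$, and the target is $N(m,\I_d/\nu)$. Take $U$ so small that the eigenvalues of $S=\int hh^\T dP$ are at most some $b<1$.

Draw $L\sim\mathrm{Poisson}(\nu)$. Since $P(L>n)$ is exponentially small, we may act as if $L$ independent values $h_1,\dots,h_L$ were available. For $t\in\R^d$, define
\[
W_t(z)=e^{\nu(z^\T z/2-z^\T t)}\prod_{l=1}^L(1+z^\T h_l),\qquad
k(t)=\left(\frac{\nu}{2\pi}\right)^d\int_{\R^d}W_t(iu)\,du.
\]
The function $k$ is a real polynomial times a normal density, and $\int k=1$ by Fourier inversion. We use the identity $E\prod_lf(h_l)=\exp[\nu\{Ef(h)-1\}]$ and the inequality $|1+\zeta|\le1+\mathrm{Re}\,\zeta+|\zeta|^2/2$. For real $s,u$, they give
\begin{equation}\label{Wbound}
E|W_t(s+iu)|\le\exp\left[\nu\left\{-s^\T(t-m)+\|s\|_2^2-(1-b)\|u\|_2^2/2\right\}\right].
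\end{equation}
The same identity and Fubini's theorem show that $Ek(t)$ is exactly the $N(m,\I_d/\nu)$ density. We let the kernel draw from $\tilde k$. By \eqref{clip}, it remains to show that $E\int k^-$ is exponentially small.

For small $r$ and $|z|<4r$, we have $W_t(z)=e^{\nu\Psi(z)}$, where
\[
\Psi(z)-z^\T Az/2=z^\T(\bar h-t)-z^\T(\bar S-\Sigma_0)z/2+O(r^3L/\nu),
\]
$\bar h=\nu^{-1}\sum_lh_l$ and $\bar S=\nu^{-1}\sum_lh_lh_l^\T$. Define the event
\[
B=\{L\le2\nu,\ |\bar h|\le\eps r,\ |\bar S-\Sigma_0|\le\eps\}.
\]
Choose $\eps$ small and then $r$ much smaller than $\eps$. Then \eqref{near} holds on $B$ for all $|t|\le\eps r$. Finally, shrink $U$ so that $|m|\le\eps r/4$ and $|S-\Sigma_0|\le\eps/4$.

For $|t|>\eps r$, move the contour defining $k(t)$ to $s+i\R^d$, with $s=(t-m)/2$. By \eqref{Wbound},
\[
E|k(t)|\le C\nu^{d/2}e^{-\nu\|t-m\|_2^2/4},
\]
and the integral of this bound over $|t|>\eps r$ is exponentially small.

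For $|t|\le\eps r$, the contribution of $|u|>r$ to $k(t)$ has exponentially small expected modulus, by \eqref{Wbound} with $s=0$. The contribution of $|u|\le r$ is positive on $B$, by Lemma \ref{l:pos}. Its negative part therefore has expectation at most
\[
C\nu^d\sup_{|u|\le r}E\{|W_t(iu)|;B^c\}\le C\nu^d\sup_{|u|\le r}P_u(B^c).
\]
Here $P_u$ is the probability measure obtained by tilting with $|W_t(iu)|$, and we have used $E|W_t(iu)|\le1$. Under $P_u$, the points $h_l$ form a Poisson process whose intensity is multiplied by $|1+iu^\T h|=1+O(r^2)$. The means of $L/\nu$, $\bar h$ and $\bar S$ are then within $O(r^2)$ of $1$, $m$ and $S$. They satisfy the inequalities defining $B$ with a fixed margin. Chernoff's bound for Poisson sums of bounded functions shows that $P_u(B^c)$ is exponentially small.
\end{proof}

\begin{lemma}\label{l:out}
Let $\{Q_\theta\}$ be analytic at $\theta_0$, with Fisher information $J$ there. Suppose that $\alpha>0$, $V\succ0$ and $V^{-1}\succ\alpha J$. There are kernels $K_n$ such that
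$\|K_nN(\theta,V/n)-Q_\theta^{\lfloor\alpha n\rfloor}\|$
is exponentially small, uniformly over $\theta$ in a fixed neighborhood of $\theta_0$.
\end{lemma}

\begin{proof}
After an affine reparametrization, $\theta_0=0$, $V=\I_d$ and $A=\I_d-\alpha J\succ0$. By the Schwarz lemma, shrinking $D$ multiplies $M$ by an arbitrarily small factor. We may thus assume that \eqref{analytic} holds with $a=4$. Near zero, each derivative of $\lambda(\cdot,y)$ is bounded by a multiple of $M(y)$. This justifies the differentiations below.

The identity $\int e^{\lambda(z,y)}dQ_0(y)=1$ extends from real to complex $z$. Differentiating it gives
\begin{equation}\label{bartlett}
\int\nabla\lambda(0,y)\,dQ_0(y)=0,\qquad\int\nabla^2\lambda(0,y)\,dQ_0(y)=-J.
\end{equation}
Let $\rho(w,u)=\int|e^{\lambda(w+iu,y)}|\,dQ_0(y)\ge1$. This function is smooth, is even in $u$, and equals 1 when $u=0$. By \eqref{bartlett}, its Hessian in $u$ at the origin is $J$. Put $p=\lfloor\alpha n\rfloor$ and $L_z(\mathbf y)=\exp\sum_{l=1}^p\lambda(z,y_l)$. Taylor's formula in $u$ shows that, for some $b<1$ and all sufficiently small $w,u$,
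\begin{equation}\label{Lbound}
\int|L_{w+iu}|\,dQ_0^p=\rho(w,u)^p\le e^{nb\|u\|_2^2/2}.
\end{equation}

Let $\xi\sim N(0,\I_d/n)$, and let $\eps,r\in(0,1)$ be small constants, to be chosen. For real $w$ with $|w|\le\eps r$, define a signed density with respect to $Q_0^p$ by
\[
k_w(\mathbf y)=E\{L_{w+i\xi}(\mathbf y);\ |\xi|\le r\}.
\]
It is real, and its total mass $P(|\xi|\le r)$ is exponentially close to 1. Given $W\sim N(\theta,\I_d/n)$, the kernel draws from $\tilde k_W$ if $|W|\le\eps r$, and from $Q_0^p$ otherwise. Assume that $|\theta|\le\eps r/2$, so that the second case has exponentially small probability.

We first check that the signed kernel has the right mean. Take $\xi$ independent of $W$, and let $Z=W+i\xi$. The coordinates of $Z-\theta$ are independent and rotation invariant in $\mathbb C$. With $B=\{|Z-\theta|\le\eps r/2\}$, the mean value property gives
\[
E\{L_Z(\mathbf y);B\}=L_\theta(\mathbf y)P(B).
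\]
On $B$ we have $|W|\le\eps r$ and $|\xi|\le r$. Hence, by \eqref{Lbound},
\[
\int\big|E\{k_W;|W|\le\eps r\}-L_\theta\big|\,dQ_0^p\le P(B^c)+E\{e^{nb\|\xi\|_2^2/2};B^c\}.
\]
This is exponentially small because $b<1$.

By \eqref{clip}, it remains to bound $\int k_w^-\,dQ_0^p$ uniformly in $|w|\le\eps r$. Observe that
\[
k_w(\mathbf y)=\left(\frac n{2\pi}\right)^{d/2}\int_{[-r,r]^d}e^{n\Psi(iu)}\,du,\qquad
\Psi(z)=\frac{z^\T z}2+\frac1n\sum_{l=1}^p\lambda(w+z,y_l).
\]
Let $\mathcal B_w$ be the set of $\mathbf y$ for which \eqref{near} fails. Let $Q_{w,u}$ be the probability measure with density $|e^{\lambda(w+iu,\cdot)}|/\rho(w,u)$ with respect to $Q_0$. Lemma \ref{l:pos} and \eqref{Lbound} imply that for large $n$,
\begin{equation}\label{neg}
\int k_w^-\,dQ_0^p\le(1-b)^{-d/2}\sup_{|u|\le r}Q_{w,u}^p(\mathcal B_w).
\end{equation}

Since $\nabla\lambda(0,y)$ is real, $|\mathrm{Re}\,\lambda(w+iu,y)|\le C(\eps r+r^2)M(y)$ for $|u|\le r$. Also $\rho(w,u)=1+O(r^2)$, and $|\lambda(z,y)|\le CrM(y)$ for $|z|\le5r$. Together with \eqref{bartlett}, these bounds give
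\begin{equation}\label{tiltmean}
\int\lambda(z,y)\,dQ_{w,u}(y)=-z^\T Jz/2+O(\eps r^2+r^3)\qquad(|z|\le5r),
\end{equation}
with constants that do not depend on $\eps$ or $r$.

The density of $Q_{w,u}$ is at most $e^M$, so $M$ has a uniformly bounded exponential moment under these measures. By Bernstein's inequality, $p^{-1}\sum_lM(y_l)$ is bounded by a constant outside an event of exponentially small probability. The same is then true of the Lipschitz constant of $p^{-1}\sum_l\lambda(z,y_l)$ on $|z|\le5r$. Now apply Bernstein's inequality on a fixed finite net. Outside an event of exponentially small $Q_{w,u}^p$-probability, this average is within $\eps r^2$ of its mean for all $|z|\le5r$. In that case \eqref{tiltmean} yields
\[
\sup_{|z|<4r}|\Psi(z)-z^\T Az/2|\le C(\eps+r+n^{-1})r^2.
\]
Choose $\eps$ and $r$ with $C(\eps+r)<\eta$. Then \eqref{neg} is exponentially small, as required.
\end{proof}

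\section{Proofs of Theorems \ref{t:forward} and \ref{t:adapt} and Proposition \ref{p:two}}

The next lemma expresses location as an analytic function of finitely many bounded moments. This can be done however rough the noise is, with an arbitrarily small loss of efficiency. Let $d_L$ be the L\'evy metric, and let $H_a$ denote the distribution $H$ shifted by $a$.

\begin{lemma}\label{l:chart}
Suppose that $vI(G)>1$. There are $\eta>0$, a real functional $\vartheta$ on $\mathcal U=\{H:d_L(H,G)<\eta\}$, and kernels $K_n$ such that $\|K_nH^n-N\{\vartheta(H),v/n\}\|$ is exponentially small, uniformly over $H\in\mathcal U$. Moreover:
\begin{enumerate}
\item[(i)] if $H,H_a\in\mathcal U$, then $\vartheta(H_a)=\vartheta(H)+a$;
\item[(ii)] if $G$ is symmetric and $H\in\mathcal U$ is symmetric about $\mu$, then $\vartheta(H)=\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{fisher}, some compactly supported $C^1$ function satisfies
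\begin{equation}\label{psi}
\int\psi^2\,dG<v\left(\int\psi'\,dG\right)^2.
\end{equation}
By dominated convergence, \eqref{psi} persists when $\psi$ is periodized with a sufficiently long period. The Fej\'er means of the periodized function converge uniformly together with their derivatives. We may therefore take $\psi$ to be a trigonometric polynomial. If $G$ is symmetric, replace $\psi$ by its odd part. Otherwise, subtract $\int\psi\,dG$. In either case \eqref{psi} still holds, and $\int\psi\,dG=0$.

Let $h$ list the constant function and the sines and cosines at the frequencies of $\psi$. Then $\psi(x-t)=\beta(t)^\T h(x)$ for an entire function $\beta$ that is real on $\R$. Let $m_0$ and $\Sigma_0$ be the mean and covariance of $h$ under $G$. We have $\beta(0)^\T m_0=0$ and $\beta'(0)^\T m_0=-\int\psi'\,dG\ne0$. The implicit function theorem gives $t_0>0$ and a function $t(m)$, holomorphic near $m_0$, such that for real $m$ near $m_0$, $t(m)$ is the only root of $\beta(t)^\T m=0$ in $(-t_0,t_0)$.

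The gradient of $t$ at $m_0$ is $q=\beta(0)/\int\psi'\,dG$. Thus \eqref{psi} says that $q^\T\Sigma_0q<v$. Choose $V\succ\Sigma_0$ with $q^\T Vq<v$. The family $Q_m=N\{t(m),v\}$ is analytic at $m_0$, and its information $J=qq^\T/v$ satisfies $V^{-1}\succ J$. Apply Lemma \ref{l:in}, then Lemma \ref{l:out} with $\alpha=1$, and average the $n$ outputs. The mean and covariance of $h$ are weakly continuous in $H$. For small $\eta$, this proves the main assertion with $\vartheta(H)=t(\int h\,dH)$.

The function $a\mapsto d_L(G_a,G)$ is continuous, is positive for $a\ne0$, and tends to 1 as $|a|\to\infty$. We may thus shrink $\eta$ so that $|\vartheta|<t_0/2$ on $\mathcal U$, and so that $d_L(G_a,G)<2\eta$ implies $|a|<t_0/2$. If $H,H_a\in\mathcal U$, then $|a|<t_0/2$ by the triangle inequality. Hence $\vartheta(H)+a$ is a root of $\int\psi(x-t)\,dH_a(x)=0$ in $(-t_0,t_0)$, which proves (i). In (ii), the reflection of $H$ about zero is $H_{-2\mu}$ and belongs to $\mathcal U$, so $|\mu|<t_0$. Since $\psi$ is odd, $\mu$ is a root for $H$.
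\end{proof}

Call $(G,v,\eta)$, together with its kernels, a \emph{chart}, and call the L\'evy ball of radius $\eta/4$ about $G$ its \emph{core}. Consider a finite list of charts $(G^{(l)},v_l,\eta_l)$, a fraction $\gamma\in(0,1)$, and one feature with distribution $H=G_\mu$. Let $\hat H$ be the empirical distribution of the first $\lceil\gamma n\rceil$ observations, and let $n_2=n-\lceil\gamma n\rceil$.

Accept chart $l$ if $d_L(\hat H_{-s},G^{(l)})<\eta_l/2$ for some $s\in\R$. Acceptance is invariant under shifts of the data. The set of such $s$ is open, so we may select a rational $s$ measurably. By the Dvoretzky--Kiefer--Wolfowitz inequality, $d_L(\hat H,H)\le\min_l\eta_l/4$ outside an event of exponentially small probability, uniformly in $H$. When this inequality holds, the following are true.
\begin{enumerate}
\item[(A)] Every chart whose core contains $G$ is accepted.
\item[(B)] For every accepted chart, $d_L(H_{-s},G^{(l)})<\eta_l$. Apply its kernel to the other $n_2$ observations minus $s$, and add $s$ to the result. Conditionally on $\hat H$, the output is exponentially close to $N\{s+\vartheta_l(H_{-s}),v_l/n_2\}$.
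\end{enumerate}
If $G$ and $G^{(l)}$ are symmetric, then the mean in (B) is $\mu$, by Lemma \ref{l:chart}(ii).

\begin{proof}[Proof of Theorem \ref{t:forward}]
Each $G\in\G$ is the center of a chart with variance parameter less than $v$. Finitely many of their cores cover $\G$. Choose $\gamma$ so that $\max_lv_l/n_2\le v/n$ for large $n$. Use the first accepted chart, and add independent normal noise to raise the variance to $v/n$. Return 0 if no chart is accepted. By (A) and (B), the error for one feature is exponentially small. The errors add over independent features.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:two}]
Choose the charts and $\gamma$ in the same way. Use the first chart accepted by both groups, with shifts $s_0$ and $s_1$. The recentered distribution of group 1 is that of group 0 shifted by $\Delta_j-s_1+s_0$. By Lemma \ref{l:chart}(i), the two means in (B) differ by exactly $\Delta_j$. The outputs are conditionally independent. Raise each variance to $v/n$ and take the difference.
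\end{proof}

\begin{proof}[Proof of Theorem \ref{t:adapt}]
The symmetric distributions form a separable metric space under $d_L$. For each rational $v'>0$, the set of symmetric $G$ with $v'I(G)>1$ is therefore covered by the cores of countably many charts with symmetric centers and variance parameter $v'$. Enumerate all of these charts.

For $k\ge2$, procedure $k$ uses the first $k$ charts and $\gamma=1/k$. It selects the first accepted chart with the smallest $v_l$, and returns the output in (B) together with $S^2=v_l/n_2$. If no chart is accepted, it returns $(0,\infty)$. The law of $S$ does not depend on $\mu$. The probability of the exceptional event and the error in (B) sum to at most $C_ke^{-c_kn}$, uniformly over all symmetric $G$. Since $\log N=o(n)$, we can let $k=k_n\to\infty$ so slowly that $NC_ke^{-c_kn}\to0$. This proves (a).

For (b), $\G$ is covered by finitely many of the cores with $v_l<v$. For large $n$, these charts are among the first $k_n$, and they satisfy $v_l/n_2\le v/n$ because $n_2/n\to1$. Now apply (A).
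\end{proof}

\section{Proofs of Theorems \ref{t:reverse} and \ref{t:general}}

\begin{proof}[Proof of Theorem \ref{t:reverse}]
It suffices to take $N=1$. Choose $\gamma>0$ with $(1+\gamma)vI(G)<1$. Given $T\sim N(\mu,v/n)$, draw an independent $\xi\sim N(0,v/n)$ and form
\[
s=T+\gamma^{-1/2}\xi,\qquad T'=T-\gamma^{1/2}\xi.
\]
These are independent, and $T'\sim N\{\mu,(1+\gamma)v/n\}$. Apply Lemma \ref{l:out} to the location family of $G$ at zero, with $\alpha=1$ and $V=(1+\gamma)v$. Except with exponentially small probability, $\mu-s$ lies in the neighborhood given by that lemma. Apply the kernel to $T'-s$, and add $s$ to each of the $n$ outputs.
\end{proof}

For the remaining proofs we use the Hellinger transform
\[
\mathcal H_s(P_1,\dots,P_k)=\int\prod_l(dP_l)^{s_l},\qquad s_l>0,\ \ \sum_ls_l=1.
\]
It is multiplicative over products. By H\"older's inequality, it does not decrease when a kernel is applied to all the $P_l$. H\"older's inequality and $|x^{s_l}-y^{s_l}|\le|x-y|^{s_l}$ also give
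\begin{equation}\label{hcont}
|\mathcal H_s(P_1,\dots,P_k)-\mathcal H_s(P_1',\dots,P_k')|\le\sum_l(2\|P_l-P_l'\|)^{s_l}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:general}]
(a) Fix $\theta_0\in\Theta$, and choose $\alpha'>\alpha$ with $I_P(\theta_0)\succ\alpha'I_Q(\theta_0)$. Let $h$ be the score of $\{P_\theta\}$ at $\theta_0$, truncated at a high level. The map $m(\theta)=\int h\,dP_\theta$ extends holomorphically near $\theta_0$. Let $B$ be its Jacobian at $\theta_0$, and let $\Sigma_0$ be the covariance of $h$ under $P_{\theta_0}$. Both matrices tend to $I_P(\theta_0)$ as the truncation level grows. For a sufficiently high level, $B$ is therefore invertible and there is $V\succ\Sigma_0$ with
\[
V^{-1}\succ\alpha'(B^{-1})^\T I_Q(\theta_0)B^{-1}.
\]
The map $m$ has a holomorphic local inverse. The family $\{Q_\theta\}$, reparametrized by $m$, is analytic at $m(\theta_0)$ with information $(B^{-1})^\T I_Q(\theta_0)B^{-1}$. Lemmas \ref{l:in} and \ref{l:out} thus convert $P_\theta^n$ to $Q_\theta^{\lfloor\alpha'n\rfloor}$ with exponentially small error, for $\theta$ in a ball of some radius $2r(\theta_0)$ about $\theta_0$.

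Cover $\Theta$ by finitely many of the balls of radius $r(\theta_0)$, and let $r$ be the smallest of their radii. The map $\theta\mapsto P_\theta$ is injective and continuous in total variation. By compactness, there are finitely many events $A_l$ and a number $\eta>0$ such that, for $\theta,\theta'\in\Theta$,
\[
|\theta-\theta'|\ge r\quad\Longrightarrow\quad\max_l|P_\theta(A_l)-P_{\theta'}(A_l)|\ge\eta.
\]
Match the frequencies of these events among the first $\lceil\gamma n\rceil$ observations over a sufficiently fine finite net of $\Theta$. By Hoeffding's inequality, the resulting estimate satisfies $|\hat\theta-\theta|<r$ except with exponentially small probability. Apply the kernel of a ball containing $\hat\theta$ to the remaining observations. For small $\gamma$ and large $n$, it produces at least $\lfloor\alpha n\rfloor$ outputs, and we discard the rest.

(b) Let $\theta$ be an interior point, let $u\in\R^d$, and take $s=(1/2,1/2)$ at the parameters $\theta$ and $\theta+n^{-1/2}u$. By Taylor expansion and \eqref{bartlett}, the Hellinger transforms of the two experiments converge to $\exp\{-u^\T I_P(\theta)u/8\}$ and $\exp\{-\alpha u^\T I_Q(\theta)u/8\}$. If $D_n\to0$, then monotonicity and \eqref{hcont} show that the first limit is at most the second.
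\end{proof}

\section{Proof of Theorem \ref{t:sharp}}

A kernel may use all of the features jointly. The next lemma shows that this cannot overcome a deficiency in a single feature.

\begin{lemma}\label{l:tensor}
Let $\E,\E'$ be dominated experiments on Euclidean spaces, with $\df(\E,\E')=\eps$. Their $N$-fold products, with a separate parameter in each factor, have deficiency at least $1-3e^{-2N\eps^2/9}$.
\end{lemma}

\begin{proof}
We use Le Cam's randomization criterion \cite{LC64}, \cite[Chapter 6]{Torg}. For such experiments, it states that the deficiency is the supremum of $R-R'$ over finitely supported priors, finite action sets and losses in $[0,1]$, where $R$ and $R'$ are the Bayes risks in $\E$ and $\E'$.

Let $0<\eps'<\eps$, and choose a problem with $R-R'\ge\eps'$. Draw the $N$ parameters independently from its prior, and let $\bar\ell$ be the average loss. In the product of $\E'$, the coordinatewise Bayes rule satisfies
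\[
P(\bar\ell\le R'+\eps'/3)\ge1-e^{-2N\eps'^2/9}
\]
by Hoeffding's inequality.

Now consider any randomized rule in the product of $\E$. Given the data and the actions, the parameters are independent. The conditional mean of $\bar\ell$ is at least the average of the minimal posterior risks, which are independent, lie in $[0,1]$, and have mean $R$. Two applications of Hoeffding's inequality give
\[
P(\bar\ell\le R-2\eps'/3)\le2e^{-2N\eps'^2/9}.
\]
Apply this to any kernel followed by the first rule. Since $R'+\eps'/3\le R-2\eps'/3$, the error of the kernel is at least $1-3e^{-2N\eps'^2/9}$. Let $\eps'\uparrow\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(a) Suppose that $\log N=o(n)$. Theorems \ref{t:forward} and \ref{t:reverse} give \eqref{sandwich} with any fixed $\eps\in(0,1)$ in place of $\eps_n$. Hence \eqref{sandwich} holds when $\eps_n\to0$ sufficiently slowly.

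Conversely, suppose that \eqref{sandwich} holds and that $\log N\ge an$ along a subsequence, for some $a>0$. By Lemma \ref{l:tensor}, both single-feature deficiencies are $O(e^{-an/2})$ along this subsequence. Take parameters $\mu_1,\mu_2$ and $\mu_3=0$, and weights $s_1,s_2,s_3>1/5$. Let
\[
\mathcal H=\mathcal H_s(G_{\mu_1},G_{\mu_2},G),\qquad
q=\frac I2\Big\{\sum_ls_l\mu_l^2-\Big(\sum_ls_l\mu_l\Big)^2\Big\}.
\]
The corresponding transform for the family $N(\mu,1/I)$ is $e^{-q}$. Monotonicity and \eqref{hcont} give
\[
e^{-nq/(1-\eps_n)}-Ce^{-an/10}\le\mathcal H^n\le e^{-nq/(1+\eps_n)}+Ce^{-an/10}.
\]
If $\mu_1,\mu_2$ are small enough that $q<a/10$ for all the weights, then taking $n$-th roots shows that $\mathcal H=e^{-q}$.

Let $Y\sim G$. As a function of $(s_1,s_2)$, $\mathcal H$ is the Laplace transform of the pair $\{\lambda(\mu_1,Y),\lambda(\mu_2,Y)\}$. A Laplace transform on an open set determines the distribution. This pair therefore has the same law as in the normal family, where the log-likelihood ratio is $I\mu y-I\mu^2/2$. It follows that for all small nonzero $\mu_1,\mu_2$,
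\[
\frac{\lambda(\mu_1,y)+I\mu_1^2/2}{\mu_1}=\frac{\lambda(\mu_2,y)+I\mu_2^2/2}{\mu_2}.
\]
This holds for almost every $y$, and hence for every $y$ by continuity. Thus $\lambda(\mu,y)+I\mu^2/2$ is linear in $\mu$ near zero. Differentiating twice gives $(\log g)''=-I$, so $G$ is normal, contrary to assumption.

(b) Let $d_n=\df\{\N_1(v/n),\E_{n,1}(G)\}$, and let $\hat g$ be the characteristic function of $G$. We claim that
\begin{equation}\label{fourier}
|\hat g(\omega)|\le e^{-v\omega^2/(2n)}+2d_n\qquad(\omega\in\R).
\end{equation}
Take a kernel with error at most $\eps$, and let $Y_1$ be its first output. Put $f(t)=E(e^{i\omega Y_1}\mid T=t)$, so that $|f|\le1$. For $\xi\sim N(0,v/n)$ and every $\mu$,
\[
|Ef(\mu+\xi)-e^{i\omega\mu}\hat g(\omega)|\le2\eps.
\]
A change of variables gives, as $R\to\infty$,
\[
\frac1{2R}\int_{-R}^Re^{-i\omega\mu}Ef(\mu+\xi)\,d\mu
=E(e^{i\omega\xi})\,\frac1{2R}\int_{-R}^Re^{-i\omega t}f(t)\,dt+O(R^{-1}).
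\]
The left side is within $2\eps$ of $\hat g(\omega)$. The main term on the right has modulus at most $e^{-v\omega^2/(2n)}$. This proves \eqref{fourier}.

If $d_n$ is not exponentially small, then $\log(1/d_n)=o(n)$ along a subsequence. Take $N=\lceil n/d_n^2\rceil$ on that subsequence, and $N=1$ elsewhere. Then $\log N=o(n)$, and Lemma \ref{l:tensor} contradicts the hypothesis. Hence $d_n\le Ce^{-cn}$. Taking $n=\lceil|\omega|\rceil$ in \eqref{fourier} shows that $\hat g$ decays exponentially, and Fourier inversion gives the holomorphic extension.

For a Laplace distribution, $\hat g(\omega)=(1+b^2\omega^2)^{-1}$ for some $b>0$. Taking $\omega^2=4n\log(n)/v$ in \eqref{fourier} gives $d_n\ge c/(n\log n)$ for large $n$. The last assertion follows from Lemma \ref{l:tensor}.
\end{proof}

\end{document}
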